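# A Product Law for Bayesian Optimization with Preference Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization with preference exploration, in which experiments reveal an unknown outcome function and pairwise comparisons reveal an unknown utility. Suppose that finding the best design takes $n$ experiments when the utility is known, and $m$ comparisons when the outcomes are known. We prove that it takes $O(nm)$ queries, up to a logarithmic factor, when neither is known. This holds for all independent priors and all noise models, and extends to general losses. The policy alternates between the two given policies, handing each a posterior sample of the function it expects to know. The product $nm$ is necessary, even for Gaussian priors. For Gaussian priors with a separated optimum, we also show that the product can be paid in comparisons alone: Thompson sampling uses a number of experiments that is linear in $n$ and independent of $m$.

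## 1 INTRODUCTION

Many experiments return several outcomes, and the decision-maker (DM) who must trade them off cannot write down an objective. Lin et al. (2022) introduced *Bayesian optimization with preference exploration* (BOPE) for this situation. The aim is to solve
$$\max_{x\in\mathcal X}\ U(x),\qquad U(x)=g(f(x)).$$
The outcome function $f:\mathcal X\to\mathbb R^k$ is learned in experimentation stages. The utility $g$ is learned in preference exploration (PE) stages, in which the DM compares pairs of outcome vectors.

Each half of this problem has its own literature. When $g$ is known, it is Bayesian optimization of a composite function. When $f$ is known, it is preference elicitation over a given set of alternatives. Combining the halves is circular: the useful experiments depend on $g$, and the useful comparisons depend on $f$.

Lin et al. break the circle by drawing one posterior sample $\tilde f$ and exploring preferences as if it were the truth. They motivate this by a one-step analysis. In their simulations it comes close to a baseline that knows the utility. Their work suggests two questions. Is BOPE easy whenever both of its halves are easy? If so, are single posterior samples enough to join the halves? We answer both affirmatively.

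**Contributions**

- We give a black-box reduction from BOPE to its two halves (Theorem 1). It has an arbitrarily long horizon and makes no assumption on kernels, smoothness, or noise. Its cost is the product of the two costs, times a logarithmic factor.
- For Gaussian priors with a separated optimum, we show that Thompson sampling avoids the factor $m$ in the number of experiments (Theorem 2). It needs no access to policies for the two halves, and it interrupts the DM only logarithmically often.
- We show that the product is necessary. We also show that no such reduction exists if each half is only required to find some near-optimal design (Theorem 3).

## 2 OTHER RELATED WORK

One-step optimal preference queries are analyzed by Viappiani and Boutilier (2010), Lin et al. (2022), and Wu and Gardner (2026). Multi-step guarantees for optimization from comparisons alone appear in Astudillo et al. (2023), Xu et al. (2024), and Kayal et al. (2025). With unknown outcomes, Dubey et al. (2026) decompose regret into outcome and preference estimation errors for a mixture utility model. We know of no earlier bound for BOPE in terms of the best possible policies for its two halves.

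Astudillo and Frazier (2019) study the known-utility problem. Astudillo and Frazier (2020) propose Thompson sampling for choosing experiments under utility uncertainty. Charging posterior sampling to information follows Russo and Van Roy (2016).

The proof of Theorem 1 uses three ideas from elsewhere:

- the factorization of protocol transcripts (Bar-Yossef et al., 2004);
- internal information cost (Barak et al., 2010);
- conditioning until correlations disappear (Montanari, 2008; Raghavendra and Tan, 2012).

The closest result in form is the attack on key agreement of Impagliazzo and Rudich (1989), which Barak and Mahmoody (2009) sharpened to a product bound. There, two parties query one oracle with independent entries. Here there are two oracles, each with arbitrary internal correlations, and each party knows one of them completely.

## 3 BOPE AND ITS TWO HALVES

### 3.1 Outcome and Preference Models

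The functions $f$ and $g$ are independent and have arbitrary known priors. The design space $\mathcal X$ is finite, with at least two elements. The outcome vectors shown to the DM come from a finite set $\mathcal Y$. Only $\log|\mathcal X|$ and $\log|\mathcal Y|$ enter our bounds, so both sets may be fine grids.

An experiment at $x$ returns an observation whose law is determined by $f(x)$. A comparison of $y,y'\in\mathcal Y$ returns a binary response whose law is determined by $g(y)$ and $g(y')$. Both laws are known and otherwise arbitrary. Noise is independent across queries and may be absent. We write $x^*=x^*(f,g)$ for the optimal design, with ties broken in a fixed order.

### 3.2 Known-Utility and Known-Outcome Policies

Fix a loss $\ell(x)=\ell(x;f,g)\in[0,1]$. All policies may be adaptive and randomized.

**Definition 1.** A *known-utility policy* $\mathcal A$ is told $g$, performs $n$ experiments, and recommends a design $\hat x$. Its risk is $\varepsilon_{\mathcal A}=\mathbb E[\ell(\hat x)]$.

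**Definition 2.** A *known-outcome policy* $\mathcal B$ is told $f$, asks $m$ comparisons, and returns an estimate $\hat\ell:\mathcal X\to[0,1]$. Its error is $\varepsilon_{\mathcal B}=\mathbb E[\max_x|\hat\ell(x)-\ell(x)|]$.

Three losses illustrate what Definition 2 requires.

- **Identification:** $\ell(x)=\mathbf 1\{x\ne x^*\}$. Here $\mathcal B$ only has to find $x^*$, and $\varepsilon_{\mathcal B}$ is its error probability.
- **Localization:** $\ell(x)=\min\{1,\|x-x^*\|/r\}$. By the triangle inequality, $\mathcal B$ only has to locate $x^*$ approximately.
- **Simple regret:** $\ell(x)=\min\{1,(U(x^*)-U(x))/r\}$. Here $\mathcal B$ has to estimate regrets truncated at $r$. The optimum need not be unique.

## 4 A PRODUCT LAW FOR ARBITRARY PRIORS

### 4.1 Single-Sample Alternation

We use two kinds of stages.

- **Experimentation:** draw $\tilde g$ from the current posterior. Run $\mathcal A$ with real experiments, telling it that the utility is $\tilde g$.
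- **PE:** draw $\tilde f$ from the current posterior. Run $\mathcal B$ with the real DM, telling it that the outcome function is $\tilde f$.

Fix positive integers $S_E$ and $S_P$, and let $S=S_E+S_P$. *Single-sample alternation* proceeds as follows.

1. Draw $t$ uniformly from $\{1,\dots,S\}$.
2. Perform $t-1$ stages. Each is independently an experimentation stage with probability $S_E/S$, and a PE stage otherwise.
3. Perform one more experimentation stage and return its recommendation.

### 4.2 Performance Guarantee

The transcript $\tau$ of $\mathcal A$ lists its designs, observations, and recommendation. The transcript $\kappa$ of $\mathcal B$ lists its queries and responses. For runs on the true functions, define
$$I_{\mathcal A}=I(\tau;g\mid f)\le(n+1)\log|\mathcal X|,\qquad I_{\mathcal B}=I(\kappa;f\mid g)\le 2m\log|\mathcal Y|.$$
The inequalities follow from the chain rule. Given $f$, only the designs chosen by $\mathcal A$ add information about $g$. Given $g$, only the queries chosen by $\mathcal B$ add information about $f$.

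**Theorem 1.** *Let $\gamma\in(0,1)$, $S_E\ge5I_{\mathcal B}/\gamma^2$, and $S_P\ge5I_{\mathcal A}/\gamma^2$. Single-sample alternation returns a design $\hat x$ with*
$$\mathbb E[\ell(\hat x)]\le\varepsilon_{\mathcal A}+2\varepsilon_{\mathcal B}+\gamma .$$
*In expectation, it uses at most $n(1+S_E/2)$ experiments and $mS_P/2$ comparisons. In particular, for $n,m\ge1$ and $|\mathcal Y|\ge2$, it suffices to use*
$$O\!\left(\frac{nm\log|\mathcal Y|}{\gamma^2}\right)\text{ experiments}\quad\text{and}\quad O\!\left(\frac{nm\log|\mathcal X|}{\gamma^2}\right)\text{ comparisons.}$$

The policies $\mathcal A$ and $\mathcal B$ may be Bayes optimal for the given priors, and they face the same noise as the combined policy. Alternatively, $\mathcal B$ may choose its queries by EUBO, the acquisition function of Lin et al. The PE stage is then their EUBO-$\tilde f$ strategy, with $\tilde f$ held fixed during the stage.

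The idea of the proof is to imagine running both $\mathcal A$ and $\mathcal B$ on the truth. Neither run is available to us. However, each experimentation stage tells us something about the imagined run of $\mathcal B$, and each PE stage tells us something about that of $\mathcal A$. The total information is bounded, so at a typical time both gains are small. We show that, at such a time, replacing $g$ by $\tilde g$ in $\mathcal A$ barely changes how $\mathcal B$ scores the recommendation. All proofs are in the supplementary material (SM).

The argument never uses the form $g\circ f$, so it applies to any two independent black boxes. For example, let $F(u,v)$ be a Boolean function of two independent $N$-bit strings, each with an arbitrary distribution. Suppose that $F$ has a decision tree of depth $n$ for every fixed $v$, and one of depth $m$ for every fixed $u$. The same proof computes $F$ with probability $0.99$ from $O(nm\log N)$ bit queries in expectation.

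## 5 PAYING THE PRODUCT IN COMPARISONS

Experiments are usually much more expensive than comparisons, so we would like to remove the factor $m$ from their number. We do so for Gaussian process (GP) priors under the following conditions. Means and kernels are otherwise arbitrary.

- **(G1)** $f$ is a multi-output GP with $\operatorname{Cov}f(x)\preceq I$ for every $x$.
- **(G2)** $g$ is a GP on $[-R,R]^k$ with $g(0)=0$ and variance at most one. Its Lipschitz constant in the maximum norm satisfies $\mathbb E[\operatorname{Lip}(g)]\le L$. Outcomes outside the box are clipped to it.
- **(G3)** With probability at least $1-\delta$, every $x\neq x^*$ has $U(x)<U(x^*)-\Delta$.

We take $L\ge1\ge\Delta>0$ and $n,m\ge1$. Experiments add $N(0,\sigma^2I)$ noise, with $\sigma>0$. Any two outcomes in the box may be compared. As in Lin et al., the DM prefers $y$ to $y'$ with probability $\Phi\big((g(y)-g(y'))/(\sqrt2\lambda)\big)$, with $\lambda>0$.

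Comparisons along the segment from $0$ to $y$ can be converted into a *rating* $g(y)+N(0,s^2)$, as Lemma 2 shows. A *draw* samples $(\tilde f,\tilde g)$ from the posterior and computes $\tilde x=x^*(\tilde f,\tilde g)$. *Thompson sampling* repeats the following two stages $J$ times.

1. Make $M$ independent draws, and evaluate their designs in one batch.
2. Repeat $Q/J$ times: make a draw, obtain a rating of $\tilde f(\tilde x)$ rounded to a grid, and update the posterior.

It then returns the design that is most likely to be optimal.

**Theorem 2.** *Assume (G1)–(G3). Suppose that $x^*$ can be found with probability at least $1-\delta$ in each of two ways:*

- *by $n$ noise-free experiments when $g$ is known;*
- *by $m$ comparisons when $f$ is known, where comparisons may even return exact utility differences.*

*With the parameters in SM §A.2, Thompson sampling finds $x^*$ with probability at least $1-50\delta$. It uses $\lceil\delta^{-1}\log|\mathcal X|\rceil$ stages of each kind, and*
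$$\tilde O\!\left(n\,\frac{kL^2}{\Delta^2}\right)\text{ experiments},\qquad \tilde O\!\left(nm\,\frac{k^4L^4}{\Delta^4}\right)\text{ comparisons.}$$
*Here $\tilde O$ hides constants depending on $\delta,\sigma,\lambda,R$, and powers of $\log(nmk|\mathcal X|L/\Delta)$. The number of experiments does not depend on $m$.*

The benchmarks here are noise-free while our policy is not. A factor $\Delta^{-2}$ is therefore already needed to distinguish two designs whose utilities differ by about $\Delta$.

## 6 LOWER BOUNDS

**Theorem 3.** *The following hold with Gaussian priors and noise-free observations.*

*(a) Fix $\delta\in(0,1)$. For all $n\ge2$ and $m\ge1$, there are priors satisfying (G1)–(G3) with $R=1$ and*
$$k,\ L,\ \Delta^{-1},\ \log|\mathcal X|,\ \log|\mathcal Y|=O_\delta(\log(nm)),$$
*with the following properties. With probability at least $1-\delta$, $x^*$ can be found by $O_\delta(n)$ experiments when $g$ is known, and by $O_\delta(m)$ comparisons when $f$ is known. Any policy that knows neither function and finds $x^*$ with probability at least $1/2$ makes at least $nm/2$ queries in expectation.*

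*(b) There are problems with $2N$ designs in which knowing either function gives expected regret $o(1)$ without any query, as $N\to\infty$. When neither is known, expected regret at most $1/2$ requires a budget of $N^{1/4-o(1)}$ queries.*

Part (a) shows that the total cost in Theorem 1 is optimal up to its logarithmic factor at constant accuracy. It also shows that the product in Theorem 2 is necessary.

Part (b) explains why Definition 2 asks $\mathcal B$ to recognize good designs. If each half merely finds one, the two halves may succeed for unrelated reasons.

## 7 CONCLUSION

Up to a logarithmic factor, BOPE costs at most the product of the costs of its two halves, and single posterior samples suffice to achieve this. For Gaussian priors with a separated optimum, the product affects only the number of comparisons.

These results count queries, and they assume correct priors and exact posterior sampling. They do not show that EUBO is itself an efficient known-outcome policy. We have not optimized the powers of $k$, $L$, and $\Delta$ in Theorem 2. We also do not know whether its saving in experiments extends beyond Gaussian priors.

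---

# Supplementary Material

## A THEORETICAL RESULTS

### A.1 Proof of Theorem 1

When $\mathcal A$ is told $g$ and experiments on $f$, its transcript has law
$$\alpha_g(\tau)\,\mu_f(d\tau).$$
Here $\alpha_g(\tau)\in[0,1]$ is the product of the conditional probabilities of its choices. The finite measure $\mu_f$ is counting measure on those choices, combined with the laws of the observations.

Likewise, when $\mathcal B$ is told $f$ and queries $g$, its transcript has probability
$$\beta_f(\kappa)\,\eta_g(\kappa).$$
The two factors lie in $[0,1]$ and account for the queries and the responses, respectively. The estimate $\hat\ell$ is a possibly randomized function of $(f,\kappa)$.

Suppose that $f$ and $g$ are independent, and let $f',g'$ be independent copies. Run $\mathcal B$ on $(f,g)$. With fresh noise, run $\mathcal A$ on one of
$$(f,g),\qquad(f,g'),\qquad(f',g),\qquad(f',g').$$
Denote the resulting laws of $(\tau,\kappa)$ by $P_{fg}$, $P_f$, $P_g$, and $P_\varnothing$, in this order. The subscript records what the two runs share. All four laws have the same marginals, and $P_\varnothing$ is the product of these marginals.

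The following lemma bounds the effect of sharing both functions by the effects of sharing each one separately.

**Lemma 1.** *The laws of $(f,\tau,\kappa)$ in the first two cases are at total variation distance at most*
$$2\,\mathrm{TV}(P_f,P_\varnothing)+\mathrm{TV}(P_g,P_\varnothing).$$

*Proof.* By independence,
$$P_{fg}(d\tau,\kappa)=\mathbb E[\mu_f(d\tau)\beta_f(\kappa)]\cdot\mathbb E[\alpha_g(\tau)\eta_g(\kappa)].$$
If a function is not shared, its expectation splits into a product of two expectations. Define
$$r_1(\tau,\kappa)=\frac{\mathbb E[\mu_f(d\tau)\beta_f(\kappa)]}{\mathbb E[\mu_f(d\tau)]\,\mathbb E[\beta_f(\kappa)]},\qquad r_2(\tau,\kappa)=\frac{\mathbb E[\alpha_g(\tau)\eta_g(\kappa)]}{\mathbb E[\alpha_g(\tau)]\,\mathbb E[\eta_g(\kappa)]}.$$
The first ratio is a Radon–Nikodym derivative. In both ratios the numerator vanishes whenever the denominator does. We obtain
$$P_f=r_1P_\varnothing,\qquad P_g=r_2P_\varnothing,\qquad P_{fg}=r_1r_2P_\varnothing .$$

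For $a,b\ge0$ we have $(1-ab)^+\le(1-a)^++(1-b)^+$. Integrating against $P_\varnothing$ gives
$$\mathrm{TV}(P_{fg},P_\varnothing)\le\mathrm{TV}(P_f,P_\varnothing)+\mathrm{TV}(P_g,P_\varnothing).$$
By the triangle inequality, the claimed bound holds for $\mathrm{TV}(P_{fg},P_f)$.

Finally, do not integrate out $f$. The law of $(f,\tau,\kappa)$ in the first case still has density $r_2(\tau,\kappa)$ with respect to its law in the second. This density does not involve $f$, so including $f$ leaves the distance unchanged. ∎

*Proof of Theorem 1.* For the analysis, continue step 2 of the policy for all $S$ stages. Let $D_j$ consist of the types and transcripts of the stages before stage $j$.

Given $D_j$, the likelihood of an experimentation stage involves the true $f$ but not the true $g$. The reverse holds for a PE stage. Hence $f$ and $g$ are independent given $D_j$. Let $P^j_f$, $P^j_g$, and $P^j_\varnothing$ be the laws above, constructed from this posterior.

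Let $\tau^*$ and $\kappa^*$ be transcripts of $\mathcal A$ and $\mathcal B$ on the true functions. Given $(f,g)$, generate them independently of each other and of the policy's run.

Let $\tau_j$ be the transcript of stage $j$ when that stage is an experimentation stage. Given $D_j$, the pair $(\tau_j,\kappa^*)$ has law $P_f^j$, and $\tau_j$ is independent of $g$. Therefore
$$\mathbb E\,\mathrm{KL}(P^j_f\,\|\,P^j_\varnothing)=I(\tau_j;\kappa^*\mid D_j)\le I(\tau_j;\kappa^*,g\mid D_j)=I(\tau_j;\kappa^*\mid D_j,g).$$
Stage $j$ has this type with probability $S_E/S$, independently of everything before it. The chain rule and data processing give
$$\frac{S_E}{S}\sum_{j=1}^S\mathbb E\,\mathrm{KL}(P^j_f\,\|\,P^j_\varnothing)\le I(D_{S+1};\kappa^*\mid g)\le I(f;\kappa^*\mid g)=I_{\mathcal B}.$$
Exchanging the roles of the two functions gives
$$\frac{S_P}{S}\sum_{j=1}^S\mathbb E\,\mathrm{KL}(P^j_g\,\|\,P^j_\varnothing)\le I_{\mathcal A}.$$

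At the uniform index $t$, both expected divergences are therefore at most $\gamma^2/5$. By Pinsker's and Jensen's inequalities, the bound in Lemma 1 has expectation at most $3\gamma/\sqrt{10}\le\gamma$.

Let $\hat\ell$ be the estimate accompanying $\kappa^*$, and let $x^{\mathcal A}$ be the recommendation in $\tau^*$. Given $D_t$, the runs $(\tau^*,\kappa^*)$ form the first case of Lemma 1. The policy's final stage and $\kappa^*$ form the second. Since $0\le\hat\ell\le1$,
$$\mathbb E[\ell(\hat x)]\le\mathbb E[\hat\ell(\hat x)]+\varepsilon_{\mathcal B}\le\mathbb E[\hat\ell(x^{\mathcal A})]+\gamma+\varepsilon_{\mathcal B}\le\varepsilon_{\mathcal A}+2\varepsilon_{\mathcal B}+\gamma.$$
The query counts follow from $\mathbb E[t-1]\le S/2$. ∎

### A.2 Proof of Theorem 2

We begin with the parameters. Set
$$\rho=\frac{\delta\Delta}{4L},\qquad b=\Big\lceil\frac{\sqrt2LR}{\delta\lambda}\Big\rceil,\qquad s^2=2\lambda^2b,\qquad q=k(n+1).$$
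Let $\mathcal N$ be a $\rho$-net of the box in the maximum norm, with $|\mathcal N|\le(1+R/\rho)^k$. Write $[y]$ for a nearest net point to the clipped outcome $y$. Put
$$h_f=\log(3k|\mathcal X|/\delta),\qquad h_g=\log(3|\mathcal N|Q),$$
$$J=\Big\lceil\frac{\log|\mathcal X|}{\delta}\Big\rceil,\qquad M=\Big\lceil\frac{9q(\sigma^2+h_f)h_f}{\delta\rho^2}\Big\rceil .$$
Let $Q$ be the smallest positive multiple of $J$ such that
$$Q\ge\frac{100\,Mm\,(s^2+h_g)h_g^2}{\delta^2\Delta^2}.\tag{1}$$
Then $JM$ and $bQ/\delta$ have the orders claimed for experiments and comparisons, respectively.

Our first lemma converts comparisons into ratings.

**Lemma 2.** *If $\operatorname{Lip}(g)\le L/\delta$, an exact sample from $N(g(y),s^2)$ can be generated from $O(b)$ comparisons in expectation.*

*Proof.* Divide the segment from $0$ to $y$ into $b$ equal parts. Comparing the ends of one part tosses a coin of bias $\Phi(u)$. Here $\sqrt2\lambda u$ is the utility increment, and $|u|\le1/2$.

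We use the following result of Nacu and Peres (2005). If $\psi$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then a $\psi(p)$-coin can be simulated exactly from a $p$-coin. The expected number of tosses is bounded on that interval. We can thus simulate coins of bias $(1\pm u)/2$ at constant expected cost.

Propose $Z\sim N(0,2)$. Toss a Poisson$(2|Z|)$ number of coins of bias $(1+u\operatorname{sign}Z)/2$. They all show heads with probability $e^{uZ-|Z|}$. If they do, accept $Z$ with probability $e^{-(1-|Z|/2)^2}$. Repeat until a proposal is accepted.

The accepted density is proportional to $e^{uZ-Z^2/2}$, so it is $N(u,1)$. Each proposal is accepted with probability at least $1/(e\sqrt2)$. Sum the $b$ samples and multiply by $\sqrt2\lambda$. ∎

The Lipschitz condition fails with probability at most $\delta$. Capping the total number of comparisons at $O(bQ/\delta)$ costs another $\delta$, by Markov's inequality. It remains to prove success probability $1-47\delta$ with ideal ratings. In that model, the posteriors of $f$ and $g$ are independent GPs.

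A *linear query* returns an exact finite linear combination of the values of a process. A noise-free experiment is $k$ linear queries. A comparison is a randomized function of one linear query. The next lemma resamples everything that a policy has observed.

**Lemma 3.** *Let $h$ be a GP with covariance $\langle\phi_i,\phi_j\rangle$. Suppose that a policy, whose seed is independent of $h$, makes at most $r$ linear queries. Include the seed in its transcript.*

*There is a copy $h'$ of $h$ that is independent of the transcript, and a projection $\Pi$ of rank at most $r$ determined by the transcript, with the following property. For any finite index set $\mathcal I$ and constants $a_i>0$, there is a variable $\Xi\ge0$ with $\mathbb E[e^\Xi]\le3|\mathcal I|$ such that*
$$|h(i)-h'(i)|\le a_i\|\Pi\phi_i\|^2+\Xi/a_i\qquad\text{for all }i\in\mathcal I.$$

*Proof.* Apply Gram–Schmidt to the queries, omitting redundant ones. This gives orthonormal vectors $v_j$ and standardized innovations $z_j$, each standard normal given the past. Let $\Pi$ project onto the span of the $v_j$.

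Given the transcript, $h$ is Gaussian. Its mean is shifted by $\sum_jz_j\langle v_j,\phi_i\rangle$, and its covariance is $\langle\phi_i,(I-\Pi)\phi_{i'}\rangle$. With fresh standard normals $z_j'$, set
$$h'(i)=h(i)+\sum_j(z_j'-z_j)\langle v_j,\phi_i\rangle .$$
Given any transcript, $h'$ has the original mean and covariance. It is therefore a copy of $h$ that is independent of the transcript.

By successive conditioning, each of the variables
$$\exp\big(\pm a_i(h'(i)-h(i))-a_i^2\|\Pi\phi_i\|^2\big),\qquad i\in\mathcal I,$$
has mean one. Let $e^\Xi$ be one plus their sum. ∎

**Lemma 4.** *Let $A_1,\dots,A_r$ be adapted $d\times d$ matrices with $0\preceq A_i\preceq I$, and let $\bar A_i$ be their conditional means given the past. There is a variable $\xi\ge0$ with $\mathbb E[\xi]\le\log(3d)$ such that*
$$\sum_i\bar A_i\preceq2\sum_iA_i+2\xi I,\qquad\sum_iA_i\preceq2\sum_i\bar A_i+\xi I.$$

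*Proof.* Corollary 3.3 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$$
for a fixed symmetric matrix $H$ and a random symmetric matrix $Z$. For $0\preceq A\preceq I$, we have $\log\mathbb Ee^{A}\preceq2\mathbb EA$ and $\log\mathbb Ee^{-A}\preceq-\frac12\mathbb EA$.

Applying these facts conditionally shows that $\operatorname{tr}\exp\sum_i(\frac12\bar A_i-A_i)$ and $\operatorname{tr}\exp\sum_i(A_i-2\bar A_i)$ each have mean at most $d$. Let $e^\xi$ be one plus their sum, and apply Jensen's inequality. ∎

We now examine Thompson sampling at a random time. Draw $t$ uniformly from $\{1,\dots,Q\}$. Let $D$ consist of $t$ and the data just before the $t$-th rating. Let $p$ and $\nu$ be the posterior laws of $x^*$ and $Y=[f(x^*)]$ given $D$.

Write the prior covariances as $\Psi_x^\top\Psi_{x'}$ and $\langle\phi_y,\phi_{y'}\rangle$. Here $\Psi_x$ is a $k|\mathcal X|\times k$ matrix, and $\|\Psi_x\|,\|\phi_y\|\le1$. If $x_i$ and $y_i$ are the past queries, the posterior covariances have features
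$$\bar\Psi_x=\Big(I+\sigma^{-2}\sum_i\Psi_{x_i}\Psi_{x_i}^\top\Big)^{-1/2}\Psi_x,\qquad\bar\phi_y=\Big(I+s^{-2}\sum_i\phi_{y_i}\phi_{y_i}^\top\Big)^{-1/2}\phi_y .$$
In particular, $\sum_i\bar\Psi_{x_i}\bar\Psi_{x_i}^\top\preceq\sigma^2I$ and $\sum_i\bar\phi_{y_i}\bar\phi_{y_i}^\top\preceq s^2I$.

The next lemma says that no single direction explains much of the remaining uncertainty at the optimum. Part (ii) uses a cumulative-probability potential, as in Xie et al. (2023).

**Lemma 5.** *There are $D$-measurable quantities with the following properties.*

*(i) A law $p^\circ$ on $\mathcal X$ and a number $c_f$ satisfy*
$$\sum_xp^\circ(x)\bar\Psi_x\bar\Psi_x^\top\preceq c_fI,\qquad\mathbb E[c_f]\le\frac{2(\sigma^2+h_f)}M,\qquad\mathbb E\sum_x\big(p(x)-2p^\circ(x)\big)^+\le\delta .$$

*(ii) Weights $w(y)\ge1$ and a number $c_g$ satisfy*
$$\sum_y\nu(y)w(y)\bar\phi_y\bar\phi_y^\top\preceq c_gI,\qquad\mathbb E[c_g]\le3(s^2+h_g),\qquad\mathbb E\Big[\frac1{w(Y)}\Big]\le\frac{h_g}Q .$$

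*Proof.* (i) Let $p^\circ$ be the posterior law from which the latest batch was drawn. Apply the first inequality of Lemma 4 to the matrices $\Psi_{x_i}\Psi_{x_i}^\top$ of that batch. Conjugate by the contraction defining $\bar\Psi$. This gives the first two claims, with $c_f=2(\sigma^2+\xi)/M$.

For $u\ge0$ we have $(u-2)^+\le u\log u-u+1$. Hence
$$\sum_x\big(p(x)-2p^\circ(x)\big)^+\le\mathrm{KL}(p\,\|\,p^\circ).$$
For each pair of stages, the expected divergence is at most the decrease in the conditional entropy of $x^*$ during that pair. Averaging over the $J$ pairs gives at most $\log|\mathcal X|/J\le\delta$.

(ii) Let $\nu_j$ be the posterior law of $Y$ before rating $j$. It is also the conditional law of the rated outcome $y_j$. Put $\Lambda_j=\sum_{i\le j}\nu_i$ and $w=\Lambda_t/\nu_t$, with $w=1$ where $\nu_t=0$.

Apply Lemma 4 to the first $t-1$ ratings, on the span of $\{\phi_y:y\in\mathcal N\}$. Conjugate as before, and add the term for $\nu_t$, which is at most $I$. This gives the first two claims, with $c_g=2s^2+2\xi+1$.

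Finally,
$$\sum_{j=1}^Q\frac{\nu_j(Y)}{\Lambda_j(Y)}\le1+\log\frac{\Lambda_Q(Y)}{\nu_1(Y)}\le1+\log Q-\log\nu_1(Y).$$
The right side has mean at most $1+\log(Q|\mathcal N|)\le h_g$. Divide by $Q$. ∎

From here on, statements about laws and independence are conditional on $D$, while $\mathbb P$ and $\mathbb E$ also average over $D$. After this averaging, any posterior sample of $(f,g)$ has the prior law. The hypotheses of Theorem 2 therefore apply to it.

**Lemma 6.** *Let $(f,g)$ be a posterior sample. Suppose that a policy, whose seed is independent of $(f,g)$, makes at most $Mm$ linear queries to $g$. Then there is a design $X'$ with law $p$, independent of the transcript, such that $\mathbb P(X'\ne x^*(f,g))\le2\delta$.*

*Proof.* Obtain $g'$ from Lemma 3, independently of $f$. Then $(f,g')$ is a posterior sample that is independent of the transcript. Put $X'=x^*(f,g')$ and $Y'=[f(X')]$.

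Use Lemma 3 on $\mathcal N$, with $a_y=a\,w(y)$ for a constant $a>0$. Since $Y'$ has law $\nu$ and is independent of $\Pi$, Lemma 5 gives
$$\mathbb E\big[w(Y')\|\Pi\bar\phi_{Y'}\|^2\big]\le3Mm(s^2+h_g).$$
Since $w\ge1$, we also have
$$\mathbb E\Big[\frac{\Xi}{w(Y')}\Big]\le\frac{h_g^2}Q+\mathbb E[(\Xi-h_g)^+]\le\frac{h_g^2}Q+3|\mathcal N|e^{-h_g}\le\frac{2h_g^2}Q .$$
Optimizing $a$ and using (1) gives $\mathbb E|g(Y')-g'(Y')|\le\delta\Delta/2$. Undoing the rounding adds at most $2L\rho=\delta\Delta/2$.

The maxima of $g\circ f$ and $g'\circ f$ have the same finite mean. Consequently,
$$\mathbb E\big[\max_xU(x)-U(X')\big]=\mathbb E\big[g'(f(X'))-g(f(X'))\big]\le\delta\Delta .$$
The variable on the left is nonnegative. Markov's inequality and (G3) finish the proof. ∎

*Proof of Theorem 2.* Let $\mathcal A$ and $\mathcal B$ be the two benchmark policies. Draw $g,f,f_1,\dots,f_M$ independently from the posterior. Let $\hat x_i$ be the design returned by $\mathcal B$ on $(f_i,g)$.

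Run $\mathcal A$ on $(f,g)$, and also evaluate $f$ exactly at its recommendation $\check x$. This takes at most $q$ linear queries. Apply Lemma 3 to this run, with $g$ included in the seed, to obtain $f'$ and $\Pi$. Write $U'=g\circ f'$ and $X'=x^*(f',g)$.

**Step 1: resampling barely changes the utility of $X'$.** Let $p_i$ be the law of $\hat x_i$ given the first $i-1$ runs of $\mathcal B$, including $f_1,\dots,f_{i-1}$. Those runs make at most $Mm$ queries, and their seeds are independent of $(f_i,g)$. Lemma 6 and the accuracy of $\mathcal B$ give
$$\mathbb E\,\mathrm{TV}(p_i,p)\le3\delta .$$

Using fresh randomness, keep $\hat x_i$ with probability $\min\{1,2p^\circ(\hat x_i)/p_i(\hat x_i)\}$. By Lemma 5, it is discarded with probability
$$\mathbb E\sum_x\big(p_i(x)-2p^\circ(x)\big)^+\le4\delta .$$
Let $A_i=\bar\Psi_{\hat x_i}\bar\Psi_{\hat x_i}^\top$ if it is kept, and $A_i=0$ otherwise. The conditional mean of $A_i$ is at most $2c_fI$. The second inequality of Lemma 4 yields
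$$\mathbb E\operatorname{tr}\Big(\Pi\sum_iA_i\Big)\le q\,\mathbb E\Big\|\sum_iA_i\Big\|\le q\big(4M\,\mathbb E[c_f]+h_f\big)\le9q(\sigma^2+h_f).$$

Both $f_i$ and $f'$ are posterior samples independent of $(g,\Pi)$. Thus $(\Pi,x^*(f_i,g))$ has the same law as $(\Pi,X')$. Except with probability $5\delta$, the design $x^*(f_i,g)$ equals $\hat x_i$ and is kept. Averaging over $i$ and applying Markov's inequality gives
$$\mathbb P\Big(\|\Pi\bar\Psi_{X'}\|_F^2>\frac{\rho^2}{h_f}\Big)\le5\delta+\frac{9q(\sigma^2+h_f)h_f}{M\rho^2}\le6\delta .$$

Now use Lemma 3 on $\mathcal X\times\{1,\dots,k\}$, with every $a_i=h_f/\rho$. We have $\mathbb P(\Xi>h_f)\le\delta$. Hence $\|f(X')-f'(X')\|_\infty\le2\rho$ except with probability $7\delta$. Since $\operatorname{Lip}(g)\le L/\delta$ except with probability $\delta$,
$$\mathbb P\big(|U(X')-U'(X')|>\Delta/2\big)\le8\delta .\tag{2}$$

**Step 2: the data and the utility nearly determine the optimum.** Let $V=\max U$ and $V'=\max U'$. Given $(D,g)$, these variables have the same law.

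The value $U(\check x)$ is determined by the transcript, so it is independent of $V'$ given $(D,g)$. It equals $V$ except with probability $\delta$. Hence the law of $(V,V')$ is within total variation distance $2\delta$ of the law of two conditionally independent copies of $V$.

The latter law is symmetric. Using $V\ge U(X')$ and (2), we obtain
$$\mathbb P(V>V'+\Delta/2)\le\mathbb P(V<V'-\Delta/2)+4\delta\le12\delta .$$
Together with (2), this gives $V\le U(X')+\Delta$ except with probability $20\delta$. By (G3) and the accuracy of $\mathcal A$, we have $X'=\check x$ except with probability $22\delta$.

Given $(D,g)$, the designs $X'$ and $\check x$ are independent, and $X'$ has the law of $x^*(f,g)$. A mode $\bar x(D,g)$ of that law therefore satisfies
$$\mathbb P\big(x^*(f,g)=\bar x(D,g)\big)\ge\mathbb P(X'=\check x)\ge1-22\delta .$$

**Step 3: the data alone nearly determine the optimum.** The last bound also holds with $f_1$ in place of $f$. Thus, except with probability $45\delta$,
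$$x^*(f,g)=\bar x(D,g)=x^*(f_1,g)=\hat x_1 .$$

Apply Lemma 6 to $(f,g)$ and the first run of $\mathcal B$. It gives a design $X''$ that has law $p$, is independent of $\hat x_1$, and equals $x^*(f,g)$ except with probability $2\delta$. Therefore
$$\mathbb E\big[\max_xp(x)\big]\ge\mathbb P(X''=\hat x_1)\ge1-47\delta .$$
The final posterior mode uses more data than $D$, so it succeeds with at least this probability. ∎

### A.3 Proof of Theorem 3

**Part (a).** Let $N=\lceil32/\delta\rceil nm$ and $h=\sqrt{2\log(8N/\delta)}$. Let $\mathcal X$ consist of $N$ nonzero points of $\{0,1\}^{k-1}$, where $k-1=\lceil\log_2(N+1)\rceil$.

Take independent variables $a_x\sim N(-\theta,1)$ and $c_x\sim N(0,1)$. Choose $\theta\in[0,h]$ so that $\mathbb P(a_x\ge0)=1/n$. Define
$$f(x)=(x,a_x),\qquad g(z,a)=\sum_xc_x\big(1-2\|z-x\|_\infty\big)^++2h^2\min\{a,0\},$$
with outcomes clipped to $[-1,1]^k$. At most one term of the sum is nonzero at any $z$. Conditions (G1) and (G2) hold with $L=O(h^2)$, and the values $U(x)$ are i.i.d. with a continuous law.

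We use two facts. The event $\max_x|c_x|\le h$ fails with probability at most $\delta/4$. The hazard rate of the standard normal is at most $2h$ on $(-\infty,h]$.

*Separation.* Given all other variables, $x$ is optimal when $c_x$ exceeds some threshold $u$. The hazard bound gives
$$\mathbb P(u<c_x\le u+\Delta,\ c_x\le h)\le2h\Delta\,\mathbb P(c_x>u).$$
Average over the other variables and sum over $x$. The right sides add up to $2h\Delta$. With $\Delta=\delta/(8h)$, the probability that separation fails while $\max_x|c_x|\le h$ is at most $\delta/4$. This proves (G3).

*Known utility.* Evaluate designs in decreasing order of $c_x$ until one has $a_x\ge0$. No later design can beat it, so the best evaluated design is $x^*$. This takes at most $\lceil32/\delta\rceil n$ experiments, except with probability $e^{-32/\delta}\le\delta/4$.

*Known outcomes.* Suppose that $\max_x|c_x|\le h$ and that some $a_x$ is nonnegative. Then $a_{x^*}\ge-1/h$. By the hazard bound, the expected number of designs with $a_x\ge-1/h$ is at most $e^2N/n$. This number is therefore $O_\delta(m)$, except with probability $\delta/4$.

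Round the last coordinate of each clipped outcome to within $\Delta/(4h^2)$, and let $\mathcal Y$ be the resulting grid. Rounding changes each utility by at most $\Delta/2$. A knockout tournament among these $O_\delta(m)$ designs therefore finds $x^*$. The four failure events have total probability at most $\delta$.

*Neither known.* Strengthen the queries so that inspecting a design reveals both $a_x$ and $c_x$. An experiment inspects one design, and a comparison inspects at most two. Count the recommendation as one more inspection.

The utilities of distinct designs are i.i.d. in the order of inspection. Thus $x^*$ is among the first $\lfloor N/4\rfloor$ inspected designs with probability at most $1/4$. A policy that succeeds with probability $1/2$ must inspect more than $N/4$ designs with probability at least $1/4$. Its expected number of queries is at least
$$\tfrac12\big(N/16-1\big)\ge nm/2 .$$

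**Part (b).** Take two groups of $N$ designs, indexing the first by nonzero binary vectors. Let all $a_x$ and $c_x$ be independent standard normals. Set $f(x)=(x,0)$ in the first group and $f(x)=(0,a_x)$ in the second. Without clipping, define
$$g(z,a)=\frac{1}{\sqrt{2\log N}}\Big(a+\sum_{x\text{ in the first group}}c_x\big(1-2\|z-x\|_\infty\big)^+\Big).$$
The $2N$ utilities are i.i.d. $N(0,1/(2\log N))$. The expected maximum over either group tends to one, as does the expected maximum over both.

Knowing $g$ identifies the best design in the first group, and knowing $f$ identifies the best in the second. Both recommendations have expected regret $o(1)$.

With neither function known, $r$ queries and a recommendation inspect at most $2r+1$ designs. The expected utility is then at most $\sqrt{\log(2r+1)/\log N}$. Expected regret at most $1/2$ therefore forces $r\ge N^{1/4-o(1)}$. ∎
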